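# Sharp Convergence Rates of ADMM on Almost All Infeasible Problems with Semialgebraic Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how fast the alternating direction method of multipliers (ADMM) converges when a smooth convex function is minimized subject to $m$ linear equalities and a closed convex set that have no common point. The results hold for almost every choice of the equalities that makes the problem infeasible. For an arbitrary closed convex set, the primal iterates approach the unique pair of nearest points at the rate $O(\sqrt{\log k}/k)$. For semialgebraic sets, which include second-order and semidefinite cones, we determine the rate from the Jacobian $D$ of the projection onto the set at the limit. We prove that: (i) if $\operatorname{rank}D\ge m$, the error is $d/(\beta k)+o(1/k)$, where $\beta$ is the step size and $d$ is an explicit vector, nonzero for almost every linear term in the objective, (ii) if $\operatorname{rank}D<m$ and $D^2\ne D$, the slowest runs have error $k^{-1-\ell+o(1)}$, where $\ell$ is the smallest positive eigenvalue of an explicit curvature matrix, and (iii) if $D^2=D$, convergence is linear. Statement (i) also holds for sets that are not semialgebraic. No constant step size is asymptotically optimal in case (i) when $d\neq0$, whereas geometrically increasing step sizes give linear convergence in all cases.

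## I. INTRODUCTION

This paper concerns convex programs
$$\min_y\ f(y)\quad\text{s.t.}\quad Ay=b,\quad y\in\mathcal Y \tag{1}$$
that have no feasible point. Here $f$ is smooth and convex, $A\in\mathbb R^{m\times n}$, and $\mathcal Y\subseteq\mathbb R^n$ is closed and convex. ADMM alternates between an equality constrained minimization and a projection onto $\mathcal Y$.

Raghunathan and Di Cairano [1] analyzed this iteration for a quadratic $f$ and a box $\mathcal Y$. In their analysis the multipliers diverge along a ray, and the primal iterates converge linearly to a pair of nearest points of the two constraint sets. They also obtain the same optimal step size as for feasible instances, and remark that their results carry over to general convex sets.

The qualitative picture has since been extended. The differences of successive iterates converge [2], [3], and their limit certifies infeasibility of conic programs [4], [5]. The primal iterates are known to converge when $f=0$ and a nearest pair exists [6], and when a minimally shifted problem has a Lagrange multiplier [7].

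Less is known about rates. Linear rates are available for two affine subspaces [8], and for a related method on nondegenerate linear programs [9]. For general averaged operators whose minimal displacement is attained, the known bounds are $O(1/\sqrt k)$ for the differences and $O(1/k)$ for the normalized iterates. An anchored iteration improves the first bound to the worst-case optimal order $1/k$ [9], [10]. For feasible problems, exact rates in a planar model are given in [11], and local linear rates for conic programs in [12]. To our knowledge, no exact rate was known for a general class of infeasible problems with curved constraints.

We determine the rate for every semialgebraic $\mathcal Y$ and almost every infeasible instance (Theorem 5). Linear convergence from every starting point turns out to require that the projection onto $\mathcal Y$ be affine near the limit. The extension suggested in [1] therefore fails, already for a ball. The diverging multiplier magnifies the curvature of $\mathcal Y$ by a factor $k$. As a result, ADMM follows a linear differential equation in the time $\log k$, and its errors obey power laws. Two of our results need no assumption on $\mathcal Y$ beyond closedness and convexity: an $O(\sqrt{\log k}/k)$ bound on the last iterate, and the exact $1/k$ law when $\operatorname{rank}D\ge m$. All results rest on a second-order condition that holds for almost all infeasible $(A,b)$. It excludes instances with more than one nearest pair.

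Section II introduces the geometry and shows that our assumptions are generic. Section III states the algorithm and proves the general bound. Section IV derives the limit dynamics and the $1/k$ law, and Section V completes the classification. Step sizes, termination and examples are treated in Section VI.

*Notation:* $\mathbb P$ is the Euclidean projection onto $\mathcal Y$, and $N(w)$ is the normal cone of $\mathcal Y$ at $w$. Thus $\mathbb P(w+\nu)=w$ if and only if $\nu\in N(w)$. For a subspace $X$, $P_X$ is the orthogonal projector. $M^\dagger$ is the pseudoinverse of $M$, and $t^{-M}=\exp(-M\log t)$. The letter $C$ denotes constants that may change from line to line. "Almost every" refers to Lebesgue measure.

## II. BACKGROUND

The following is assumed throughout.

*Assumption 1:* $\mathcal Y$ is nonempty, closed and convex, $f$ is convex with Lipschitz gradient, and $A$ has full row rank $m$, with $1\le m<n$.

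### A. Infeasible Problem

Let $\mathcal A=\{y:Ay=b\}$ and $L=\ker A$. A *nearest pair* $(y^\circ,w^\circ)$ minimizes $\|y-w\|$ over $\mathcal A\times\mathcal Y$. Its gap vector satisfies
$$v:=y^\circ-w^\circ\in L^\perp\cap N(w^\circ). \tag{2}$$

*Assumption 2:* There is a nearest pair with $v\neq0$, the map $\mathbb P$ is differentiable at $y^\circ$ with Jacobian $D$, and $L\cap\ker(I-D)=\{0\}$.

Differentiability is required at one point only. Some results need slightly more.

*Assumption 3:* Either $\operatorname{rank}D=n-1$, or
$$\mathbb P(y^\circ+h)=w^\circ+Dh+o(\|Dh\|)\quad\text{as }h\to0. \tag{3}$$

The convex function $\varphi=\frac12\operatorname{dist}(\cdot,\mathcal Y)^2$ has gradient $I-\mathbb P$. Hence $H:=I-D$ is its Hessian at $y^\circ$, and $D$ is symmetric with $0\preceq D\preceq I$. Since $\mathbb P$ is constant on $y^\circ+N(w^\circ)$, we have $N(w^\circ)\subseteq\ker D$. In particular, $Dv=0$.

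For $y\in\mathcal A$ and $w\in\mathcal Y$ we write
$$r=y-w,\quad \tilde y=y-y^\circ,\quad \tilde w=w-w^\circ,\quad \tilde r=r-v,\quad \rho=\|r\|^2-\|v\|^2 .$$

**Lemma 1:** Suppose Assumptions 1–2 hold. There is $C$ such that, for all $y\in\mathcal A$ and $w\in\mathcal Y$,
$$\rho=\|\tilde r\|^2-2\langle v,\tilde w\rangle\ge\|\tilde r\|^2,\qquad \|\tilde y\|+\|\tilde w\|\le C\sqrt\rho. \tag{4}$$
In particular, the nearest pair is unique.

*Proof:* The first relation follows from (2). Next, $\rho\ge2\varphi(y)-2\varphi(y^\circ)$, and $H$ is positive definite on $L$. Taylor's formula gives $2\varphi(y)-2\varphi(y^\circ)\ge\theta\|\tilde y\|^2$ for $y\in\mathcal A$ in a closed ball around $y^\circ$, with $\theta>0$. Outside this ball, convexity gives $\operatorname{dist}(y,\mathcal Y)-\|v\|\ge\theta'\|\tilde y\|$ with $\theta'>0$, and so $\rho\ge\theta'^2\|\tilde y\|^2$. Finally, $\tilde w=\tilde y-\tilde r$. ∎

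### B. Curvature Matrices

Define the subspaces
$$F=\ker H,\qquad S=(L+F)^\perp,\qquad T=L\cap\operatorname{range}D,$$
and the positive semidefinite matrices
$$R=DH^\dagger,\qquad \Lambda=P_SRP_S . \tag{5}$$
The space $F$ consists of the directions in which $\mathcal Y$ is flat to second order. If $\mathcal Y$ has a $C^2$ boundary with principal curvatures $\kappa_i>0$ at $w^\circ$, the eigenvalues of $R$ on $v^\perp$ are $1/(\kappa_i\|v\|)$. These are the radii of curvature divided by the gap.

By Assumption 2, $\mathbb R^n=L\oplus F\oplus S$. Let $E$ be the projector onto $L$ along $F\oplus S$. Put $S_0=\ker D\cap L^\perp$, $S_1=\operatorname{range}\Lambda$, $c=\nabla f(y^\circ)$, and
$$d=\arg\min_{x\in T}\ \tfrac12\langle x,D^\dagger Hx\rangle+\langle c,x\rangle. \tag{6}$$
The quadratic form is positive definite on $T$, because $T\cap F=\{0\}$. Thus $d$ is well defined, and $d=0$ if and only if $c\perp T$.

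**Lemma 2:** Suppose Assumptions 1–2 hold.

(i) $S$ is the orthogonal sum of $S_0$ and $S_1$, and $v\in S_0$.

(ii) There is $\mu^\circ\in F^\perp$ such that
$$P_L(\mu^\circ+c)=0,\qquad P_SR\mu^\circ=0,\qquad ER\mu^\circ=d .$$
If $d=0$, it can be chosen in $\ker D$.

*Proof:* We have $\ker R=\ker D\oplus F$ and $\ker D\perp F$. A vector $x\in S$ lies in $\ker\Lambda$ if and only if $Rx=0$, that is, if and only if $x\in\ker D$. Since $S\cap\ker D=S_0$, this proves (i).

As $L\cap F=\{0\}$, the affine space $\{\mu\in F^\perp:P_L(\mu+c)=0\}$ is nonempty. Its direction space is $S$. Let $\mu^\circ$ minimize $\langle\mu,R\mu\rangle$ on it, so that $P_SR\mu^\circ=0$. Then $l=ER\mu^\circ$ differs from $R\mu^\circ$ by an element of $F$. Hence $l\in T$ and $Hl=D\mu^\circ$. For $x\in T$,
$$\langle x,D^\dagger Hl\rangle=\langle x,\mu^\circ\rangle=-\langle x,c\rangle,$$
which shows that $l=d$. If $d=0$, then $c\in T^\perp=L^\perp+\ker D$. So some $\mu^\circ\in\ker D$ satisfies $P_L(\mu^\circ+c)=0$, and this vector has $R\mu^\circ=0$. ∎

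### C. Normal Vectors Near the Nearest Point

We call a subspace $K$ *admissible* if $K=\operatorname{span}\{v\}$, or if Assumption 3 holds and $K=\ker D$.

**Lemma 3:** Suppose Assumptions 1–2 hold and $K$ is admissible. Let $w\in\mathcal Y$, $\nu\in N(w)$ and $\bar\nu\in K$, and put $s=\|\tilde w\|+\|\nu-\bar\nu\|$. As $(w,\nu,\bar\nu)\to(w^\circ,v,v)$,
$$H\tilde w=D(\nu-\bar\nu)+o(s), \tag{7a}$$
$$-2\langle\bar\nu,\tilde w\rangle=\langle\nu-\bar\nu,\tilde w\rangle+o(s^2), \tag{7b}$$
$$-2\langle v,\tilde w\rangle=\langle\nu-\bar\nu,\tilde w\rangle+o(s^2). \tag{7c}$$

*Proof:* Suppose first that $\bar\nu=v$, or that (3) holds. Put $p=w^\circ+\bar\nu$ and $h=\tilde w+\nu-\bar\nu$. In both cases $\mathbb P(p)=w^\circ$ for $\bar\nu$ near $v$, and
$$\mathbb P(p+th)=w^\circ+tDh+o(s)$$
uniformly in $t\in[0,1]$. Since $\mathbb P(p+h)=w$, we get $\tilde w=Dh+o(s)$, which is (7a). It follows that $\nabla\varphi(p+th)=\bar\nu+t(\nu-\bar\nu)+o(s)$. Integrating over $t$ gives
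$$\tfrac12\|\nu\|^2-\tfrac12\|\bar\nu\|^2=\tfrac12\langle\nu+\bar\nu,h\rangle+o(s^2).$$
Hence $\langle\nu+\bar\nu,\tilde w\rangle=o(s^2)$, which is (7b).

If $\bar\nu=v$, this is also (7c). Under (3), a ball around $v$ in $\ker D$ lies in $N(w^\circ)$. Therefore $|\langle\bar\nu-v,\tilde w\rangle|\le C\|\bar\nu-v\|\,|\langle v,\tilde w\rangle|$, and (7c) follows from (7b).

In the remaining case $\bar\nu=tv$ with $t\to1$. Apply the first case to $(w,\nu/t,v)$. ∎

### D. Generic Instances

Almost everywhere differentiability is a standard route to generic nondegeneracy in convex optimization; see [13]. We apply it to nearest pairs.

**Theorem 1:** Fix a nonempty closed convex set $\mathcal Y$. The following hold for almost every $(A,b)$ for which (1) is infeasible.

(i) Assumption 2 holds, and $\dim T=\max\{0,\operatorname{rank}D-m+1\}$.

(ii) If $\mathcal Y$ is semialgebraic, then $\mathbb P$ is $C^2$ near $y^\circ$ and (3) holds. If in addition $D^2=D$, then $\mathbb P$ is affine near $y^\circ$.

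*Proof:* We first show that $A\mathcal Y$ is closed for almost every $A$. For such $A$ of full row rank, every infeasible instance has a nearest pair with $v\ne0$.

Let $\mathcal C$ be the recession cone of $\mathcal Y$ and $\mathcal C_0$ its lineality space. By [14, Thm. 9.1], $A\mathcal Y$ is closed if $\ker A\cap\mathcal C\subseteq\mathcal C_0$. So we may suppose $\mathcal C\ne\mathcal C_0$. Choose $e\perp\mathcal C_0$ with $\langle e,x\rangle>0$ on $\mathcal C\setminus\mathcal C_0$, and let $\mathcal B=\{x\in\mathcal C:\langle e,x\rangle=1\}$. Replacing $A$ by $A-te^T$, with $t\in\mathbb R^m$, translates $A\mathcal B$ by $-t$. The boundary of a convex set is null, so by Fubini's theorem $0$ is not on the boundary of $A\mathcal B$ for almost every $A$. If $0\notin A\mathcal B$, the cited criterion applies. If $0$ is interior to $A\mathcal B$, then $A\mathcal Y=\mathbb R^m$.

At a nearest point $y\in\mathcal A$ we have $y-\mathbb P(y)=A^T\pi$ with $\pi\ne0$. By symmetry it suffices to treat $\pi_1\neq0$. Let $a_1,\dots,a_m$ be the rows of $A$. Then $(A,b)$ is a value of the map
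$$\Psi(y,\pi,a_2,\dots,a_m)=(A,Ay),\qquad a_1:=\frac1{\pi_1}\Big(y-\mathbb P(y)-\sum_{i\ge2}\pi_ia_i\Big).$$
This map is locally Lipschitz from the open subset $\{y\notin\mathcal Y,\ \pi_1\neq0\}$ of $\mathbb R^{mn+m}$ into $\mathbb R^{mn+m}$. It sends null sets to null sets. By the area formula, it also sends the set where its Jacobian exists and is singular to a null set [15, Ch. 3].

By Rademacher's theorem we may therefore discard the points where $\mathbb P$ is not differentiable at $y$. Since $\operatorname{range}D\perp v$,
$$T=\operatorname{range}D\cap a_2^\perp\cap\dots\cap a_m^\perp .$$
For fixed $y$, this space has the stated dimension for almost every $(a_2,\dots,a_m)$, and we discard the exceptions. Finally, if $0\ne x\in L\cap F$, the derivative of $\Psi$ in the direction $(x,0,\dots,0)$ vanishes. These points are singular and may be discarded too. This proves (i).

If $\mathcal Y$ is semialgebraic, so is $\mathbb P$. Outside a closed semialgebraic null set, $\mathbb P$ is $C^2$, its Jacobian $J$ has locally constant rank, and the property $J^2=J$ is locally constant [16]. We discard the points with $y$ in that null set.

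By the constant rank theorem, the fiber $\mathbb P^{-1}(w^\circ)$ is a manifold near $y^\circ$ with tangent space $\ker D$. The fiber is convex, so it coincides with $y^\circ+\ker D$ near $y^\circ$. Write a small $h$ as $h_0+h_1$, with $h_0\in\ker D$ and $h_1\in\operatorname{range}D$. Then
$$\mathbb P(y^\circ+h)-w^\circ=\int_0^1J(y^\circ+h_0+th_1)\,h_1\,dt=Dh+o(\|h_1\|).$$
Since $\|h_1\|\le C\|Dh\|$, this is (3).

Suppose now that $D^2=D$, so that $J^2=J$ near $y^\circ$. Every directional derivative $J'$ satisfies $J'J+JJ'=J'$. Hence $\langle x,J'x'\rangle=0$ whenever $x$ and $x'$ lie in the same eigenspace of $J$. Among any three eigenvectors, two share an eigenspace. The symmetric trilinear form $\nabla^3\varphi$ therefore vanishes near $y^\circ$, and $\mathbb P$ is affine there. ∎

## III. ADMM ALGORITHM

With step size $\beta>0$ and scaled multiplier $\lambda$, the iteration is
$$y^k=\arg\min_{y\in\mathcal A}\ f(y)+\tfrac\beta2\|y-w^k+\lambda^k\|^2, \tag{8a}$$
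$$w^{k+1}=\mathbb P(y^k+\lambda^k), \tag{8b}$$
$$\lambda^{k+1}=\lambda^k+y^k-w^{k+1}. \tag{8c}$$
This is the algorithm of [1], up to the sign of $\lambda$ and the numbering of $y$. After one step, $\lambda^k\in N(w^k)$. We therefore specify a *run* by an arbitrary starting point $z^0\in\mathbb R^n$, with $w^0=\mathbb P(z^0)$ and $\lambda^0=z^0-w^0$. The quantities of Section II-A evaluated at $(y^k,w^k)$ are written $r^k,\tilde y^k,\tilde w^k,\tilde r^k,\rho_k$.

Replacing $f$ by $f/\beta$ reduces (8) to the case $\beta=1$ and replaces $d$ by $d/\beta$. *In the lemmas and proofs of Sections III–V we take $\beta=1$.*

With $g^k=-\lambda^k-r^k$, the optimality condition of (8a) is $P_Lg^k=P_L\nabla f(y^k)$. Together with (2) and (4), this gives
$$\|P_L(\lambda^k+c)\|\le C\sqrt{\rho_k}. \tag{9}$$
We will use the following identity, valid for any vectors with $y=w+r$ and $g=-\lambda-r$:
$$\|w+\lambda+r\|^2=\|w+\lambda\|^2-\|r\|^2-2\langle w,\lambda\rangle-2\langle y,g\rangle. \tag{10}$$
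Define
$$B_k=f(y^\circ)-f(y^k)+\langle\nabla f(y^k),\tilde y^k\rangle,\quad G_k=B_k+\langle\lambda^k,\tilde w^k\rangle,\quad \Gamma_k=G_k-\langle\tilde y^k,\tilde r^k\rangle .$$
Convexity gives $0\le B_k\le\langle\nabla f(y^k)-c,\tilde y^k\rangle$ and $G_k\ge0$. By (4),
$$|\Gamma_k-G_k|+|\Gamma_k-\langle\lambda^k,\tilde w^k\rangle|\le C\rho_k. \tag{11}$$

**Lemma 4:** Suppose Assumptions 1–2 hold. There are constants $C$ and $\kappa$, independent of the run, such that:

(i) $\rho_{k+1}\le\rho_k-\|r^{k+1}-r^k\|^2$;

(ii) $\Gamma_{k+1}\le\Gamma_k-\rho_{k+1}-\langle v,\tilde w^{k+1}\rangle+C\sqrt{\rho_k(\rho_k-\rho_{k+1})}$;

(iii) $V_k:=\Gamma_k+\kappa\rho_k$ satisfies $0\le V_k\le C(G_k+\rho_k)$ and $V_{k+1}\le V_k-\rho_k/4$.

*Proof:* Let $\Delta$ denote the change from $k$ to $k+1$. We have $\Delta w+\Delta\lambda=r^k$. Monotonicity gives $\langle\Delta w,\Delta\lambda\rangle\ge0$ and, since $\Delta y\in L$, also $\langle\Delta y,\Delta g\rangle\ge0$. Applying (10) to the differences proves (i), which is the usual monotonicity of the residual.

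Since $\langle\lambda^k,\Delta w\rangle\le0$ and $f(y^k)-f(y^{k+1})\le-\langle\nabla f(y^k),\Delta y\rangle$,
$$\Delta G\le\langle\Delta\lambda,\tilde w^{k+1}\rangle+\langle\Delta g,\tilde y^{k+1}\rangle=-\langle\Delta\lambda,\tilde r^{k+1}\rangle-\langle\Delta r,\tilde y^{k+1}\rangle .$$
Substitute $\Delta\lambda=r^{k+1}-\Delta y$, and subtract $\Delta\langle\tilde y,\tilde r\rangle=\langle\Delta y,\tilde r^{k+1}\rangle+\langle\tilde y^k,\Delta r\rangle$. This gives
$$\Delta\Gamma\le-\langle r^{k+1},\tilde r^{k+1}\rangle-\langle\Delta r,\tilde y^k+\tilde y^{k+1}\rangle .$$
Now $\langle r,\tilde r\rangle=\rho+\langle v,\tilde w\rangle$, so (ii) follows from (i) and (4).

By (4), $\rho+\langle v,\tilde w\rangle\ge\rho/2$. Young's inequality in (ii) then gives
$$\Delta\Gamma\le-\rho_k/4+(C^2+\tfrac12)(\rho_k-\rho_{k+1}).$$
In view of (11), claim (iii) holds for $\kappa$ large enough. ∎

The next proof uses a potential with weights $1$, $k$ and $k^2$, a device familiar from the analysis of gradient methods [17].

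**Theorem 2:** Suppose Assumptions 1–2 hold. For every $\beta>0$ and every run,
$$\|\tilde y^k\|+\|\tilde w^k\|+\sqrt{\rho_k}+\|\lambda^k/k-v\|=O\big(\sqrt{\log k}/k\big).$$
The bound is $O(1/k)$ if some $\lambda^\circ\in N(w^\circ)$ satisfies $P_L(c+\lambda^\circ)=0$, and in particular if $f=0$.

*Proof:* Take any $\lambda^\circ\in N(w^\circ)$, for instance $0$, and put $\epsilon=\|P_L(c+\lambda^\circ)\|$. Let
$$\bar\lambda^k=\lambda^\circ+(k+1)v,\qquad e^k=\tilde w^k+\lambda^k-\bar\lambda^k,$$
so that $e^{k+1}=e^k+\tilde r^k$. Apply (10) with $(w,\lambda,r)=(\tilde w^k,\lambda^k-\bar\lambda^k,\tilde r^k)$. The two inner products satisfy
$$\langle\tilde w^k,\lambda^k-\bar\lambda^k\rangle\ge\langle\lambda^k,\tilde w^k\rangle-\langle v,\tilde w^k\rangle,$$
$$\langle\tilde y^k,g^k+\bar\lambda^k+v\rangle=\langle\tilde y^k,\nabla f(y^k)+\lambda^\circ\rangle\ge B_k-\epsilon\|\tilde y^k\| .$$
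Hence, for some $\alpha>0$,
$$\|e^{k+1}\|^2\le\|e^k\|^2-\rho_k-2G_k+2\epsilon\|\tilde y^k\|\le\|e^k\|^2-\alpha V_k+C\epsilon\sqrt{\rho_k}.$$
Let $W_k=\|e^k\|^2+\alpha(kV_k+k^2\rho_k/16)$. By Lemma 4(i) and (iii),
$$W_{k+1}-W_k\le C\epsilon\sqrt{\rho_k}-\frac{\alpha(k+1)}8\rho_k\le\frac{2C^2\epsilon^2}{\alpha(k+1)} .$$
Thus $W_k=O(1+\epsilon^2\log k)$, and both claims follow from (4). ∎

A vector $\lambda^\circ$ as in Theorem 2 is a multiplier of the shifted problem. Since $N(w^\circ)\subseteq\ker D$, it can exist only if $d=0$.

## IV. LIMIT DYNAMICS OF ADMM

We now show that, between iterations $a$ and $4a$, the deviation of the multiplier from its ray follows the equation
$$t\,\mu'(t)=-P_SR\,\mu(t). \tag{12}$$
Linearizing $\mathbb P$ does not determine the primal iterates, because (7a) gives no information on the component of $\tilde w^k$ in $F$. We recover that component from Lemma 4(ii), which becomes an equality in the limit.

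**Lemma 5:** Suppose Assumptions 1–2 hold and $K$ is admissible. Consider a sequence of runs, not necessarily distinct and not necessarily numbered from $0$. For each one, choose an index $a$, a vector $\bar\lambda\in K$ and a number $\sigma>0$, such that along the sequence
$$a\to\infty,\quad\bar\lambda/a\to v,\quad\sigma/a\to0,\quad\|\lambda^a-\bar\lambda\|+a\sqrt{\rho_a}\le\sigma. \tag{13}$$
Put $\mu^k=\lambda^k-\bar\lambda-(k-a)v$, and let $\mu(t)$ solve (12) with $\mu(a)=\mu^a$. Then, uniformly for $a\le k\le4a$,
$$P_L(\lambda^k+c)=o(\sigma),\quad P_F\lambda^k=o(\sigma),\quad\mu^k=\mu(k)+o(\sigma). \tag{14}$$
Moreover, uniformly for $2a\le k\le4a$,
$$k\tilde r^k=-P_SR\mu(k)+o(\sigma),\qquad k\tilde y^k=ER\mu(k)+o(\sigma), \tag{15a}$$
$$k\sqrt{\rho_k}\le C_0\|\mu(k)\|+o(\sigma), \tag{15b}$$
where $C_0$ depends only on $R$.

*Proof:* Let $a\le k\le4a$. By Lemma 4(i) and (4), $\tilde y^k$ and $\tilde w^k$ are $O(\sigma/a)$. Since
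$$\mu^{k+1}-\mu^k=\tilde y^k-\tilde w^{k+1}, \tag{16}$$
we have $\mu^k=O(\sigma)$. Apply Lemma 3 with $\nu=\lambda^k/k$ and $\bar\nu=(\lambda^k-\mu^k)/k\in K$. Equation (7a) becomes $H(k\tilde w^k)=D\mu^k+o(\sigma)$. Multiplying by $P_F$ and by $H^\dagger$ gives
$$P_F\mu^k=o(\sigma),\qquad(I-P_F)\,k\tilde w^k=R\mu^k+o(\sigma). \tag{17}$$
As $K\perp F$, this and (9) prove the first two relations in (14).

Those relations show that the component of $\mu^k-\mu^a$ in $S^\perp=L+F$ is $o(\sigma)$. Its component in $S$ is obtained from (16) and (17). Thus
$$\mu^k=\mu^a-\sum_{j=a+1}^k\frac1jP_SR\mu^j+o(\sigma).$$
The values $\mu(k)$ satisfy the same equation with error $O(\sigma/a)$. Gronwall's inequality gives the last relation in (14).

Put $p(t)=P_SR\mu(t)$ and $\chi(t)=\langle\mu(t),R\mu(t)\rangle$. By (17), $\langle\mu^k,k\tilde w^k\rangle=\chi(k)+o(\sigma^2)$. Then (7b), (7c) and (11) give
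$$\Gamma_k=\frac{\chi(k)}{2k}+o\Big(\frac{\sigma^2}a\Big),\qquad-\langle v,\tilde w^k\rangle=\frac{\chi(k)}{2k^2}+o\Big(\frac{\sigma^2}{a^2}\Big). \tag{18}$$

Sum Lemma 4(ii) from $i$ to $k-1$, where $a\le i<k\le4a$. By the Cauchy–Schwarz inequality, the square root terms add up to at most $C\sqrt{3a}\,\rho_a=o(\sigma^2/a)$. Since $\rho_j$ is nonincreasing,
$$(k-i)\rho_k\le\frac{\chi(i)}{2i}-\frac{\chi(k)}{2k}+\int_i^k\frac{\chi(t)}{2t^2}\,dt+o\Big(\frac{\sigma^2}a\Big).$$
Equation (12) gives $t\chi'=-2\|p\|^2$. The right side therefore equals
$$\int_i^k\frac{\|p(t)\|^2+\chi(t)}{t^2}\,dt+o\Big(\frac{\sigma^2}a\Big).$$
Let $k\ge2a$, and take $i=\lceil(1-\xi)k\rceil$ for a fixed $\xi\in(0,\frac12)$. The integrand varies by $O(\xi\sigma^2/a^2)$ on $[i,k]$. As $\xi$ is arbitrary,
$$k^2\rho_k\le\|p(k)\|^2+\chi(k)+o(\sigma^2). \tag{19}$$
This proves (15b).

By (4) and (18), $k^2\rho_k=\|k\tilde r^k\|^2+\chi(k)+o(\sigma^2)$. So (19) gives $\|k\tilde r^k\|^2\le\|p(k)\|^2+o(\sigma^2)$. On the other hand, (17) gives
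$$P_S(k\tilde r^k)=-P_S(k\tilde w^k)=-p(k)+o(\sigma).$$
By Pythagoras' theorem, the component of $k\tilde r^k$ in $S^\perp$ is $o(\sigma)$. This proves the first relation in (15a). For the second, apply $E$ to $\tilde y^k=\tilde r^k+\tilde w^k$ and use (17). ∎

With $\mu^\circ$ from Lemma 2, define
$$x^k=(I-P_{S_0})(\lambda^k-\mu^\circ).$$
We have $P_Lx^k=P_L(\lambda^k+c)$ and $P_Fx^k=P_F\lambda^k$. Whenever Lemma 5 applies, it therefore gives
$$x^a=P_{S_1}x^a+o(\sigma). \tag{20}$$
For a fixed run, Theorem 2 and $v\in S_0$ show that $x^k/k\to0$.

**Theorem 3:** Suppose Assumptions 1–2 hold. Suppose also that $S_0=\operatorname{span}\{v\}$ or that Assumption 3 holds. Then, for every $\beta>0$ and every run,
$$y^k=y^\circ+\frac d{\beta k}+o\Big(\frac1k\Big),\qquad w^k=w^\circ+\frac d{\beta k}+o\Big(\frac1k\Big).$$
In particular, $\lambda^{k+1}-\lambda^k=v+o(1/k)$.

*Proof:* In both cases there is an admissible $K$ containing $S_0$. For $a=2^j$, take
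$$\bar\lambda=P_{S_0}(\lambda^a-\mu^\circ),\qquad\sigma_a=1+\|\mu^\circ\|+\|x^a\|+a\sqrt{\rho_a}.$$
Then $\mu^a=\mu^\circ+x^a$, and (13) holds by Theorem 2. The vector $\mu^\circ$ is an equilibrium of (12). Hence, by (20),
$$\mu(t)=\mu^\circ+(t/a)^{-\Lambda}P_{S_1}x^a+o(\sigma_a),\qquad a\le t\le4a. \tag{21}$$
Also $x^k=(I-P_{S_0})(\mu^k-\mu^\circ)$. With $\theta=\|2^{-\Lambda}P_{S_1}\|<1$, Lemma 5 gives
$$\|x^{2a}\|\le\theta\|x^a\|+o(\sigma_a),\qquad2a\sqrt{\rho_{2a}}\le C(1+\|x^a\|)+o(\sigma_a).$$
Choose $\xi>0$ with $\theta+C\xi<1$, and put $U_a=\|x^a\|+\xi a\sqrt{\rho_a}$. Then
$$U_{2a}\le(\theta+C\xi+o(1))U_a+O(1).$$
So $\sigma_a$ is bounded along $a=2^j$, and the inequality for $\|x^{2a}\|$ now gives $x^a\to0$.

By (21), $\mu(k)=\mu^\circ+o(1)$ on the intervals $[2a,4a]$, which cover all large $k$. Equation (15a) and Lemma 2 give $k\tilde r^k\to0$ and $k\tilde y^k\to d$. The last claim follows from (8c). ∎

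## V. RATE OF CONVERGENCE OF THE ALGORITHM

When $d=0$, the rate is governed by the spectrum of $\Lambda$. We need a result of Poincaré–Perron type (see [18]), and include the short proof for symmetric matrices.

**Lemma 6:** Let $M$ be symmetric and positive semidefinite, and let $\|X_{j+1}-MX_j\|\le\epsilon_j\|X_j\|$ with $\epsilon_j\to0$.

(i) Either $X_j=0$ for all large $j$, or the distance from $X_j/\|X_j\|$ to one eigenspace of $M$ tends to zero. In the latter case $\|X_{j+1}\|/\|X_j\|$ tends to the corresponding eigenvalue.

(ii) Suppose $M\ne0$, $X_0\ne0$, and the component of $X_0$ in the top eigenspace has norm at least $\eta\|X_0\|$, with $\eta>0$. If $\sup_j\epsilon_j$ is small enough in terms of $M$ and $\eta$, the latter case holds with the largest eigenvalue.

*Proof:* If some $X_j$ is zero, so are all later ones. Let $\theta_+>\theta_-$ be consecutive distinct eigenvalues. Split $X_j=X_j^++X_j^-$ into its spectral parts above and below this gap, and let $t_j=\|X_j^-\|/\|X_j^+\|\in[0,\infty]$ for $X_j\neq0$. Fix $\tau>0$. If $t_j\le\tau$ and $\epsilon_j$ is small in terms of $M$ and $\tau$, then $X_{j+1}^+\ne0$ and
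$$t_{j+1}\le\frac{\theta_-t_j+\epsilon_j(1+\tau)}{\theta_+-\epsilon_j(1+\tau)}\le\zeta t_j+C\epsilon_j\le\tau,$$
with a fixed $\zeta<1$. So if no $X_j$ vanishes, either $t_j\to\infty$ or $t_j\to0$. Applying this to every gap proves (i). Applying it to the top gap from $j=0$, with $\tau=1/\eta$, proves (ii). If $M$ has only one eigenvalue, both claims are immediate. ∎

**Theorem 4:** Suppose Assumptions 1–3 hold, $d=0$ and $\beta>0$.

(i) For every run, either $\|\tilde y^k\|+\|\tilde w^k\|$ decays faster than every power of $k$, or there is a positive eigenvalue $\ell$ of $\Lambda$ such that each of
$$\|\tilde y^k\|+\|\tilde w^k\|,\qquad\|\tilde w^k\|,\qquad\|\tilde r^k\|$$
equals $k^{-1-\ell+o(1)}$.

(ii) Suppose also that $\Lambda\ne0$ and $\mathbb P(y^\circ+h)=w^\circ+Dh+O(\|h\|^2)$. Then, on a nonempty open set of starting points, the second alternative holds with $\ell$ equal to the smallest positive eigenvalue $\ell_1$ of $\Lambda$.

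*Proof:* Take $K=\ker D$ and $\mu^\circ\in K$. For an index $a$, let
$$\bar\lambda=\lambda^a-x^a\in\mu^\circ+S_0\subseteq K,\qquad\sigma_a=\|x^a\|+a\sqrt{\rho_a}.$$
If $\sigma_a=0$, it remains zero at later indices, and the estimates below are trivial. Otherwise Lemma 5 applies, with $\mu^a=x^a$ and $x^k=(I-P_{S_0})\mu^k$. Using (20), for $a\le k\le4a$,
$$\mu(k)=(k/a)^{-\Lambda}P_{S_1}x^a+o(\sigma_a),\qquad x^k=\mu(k)+o(\sigma_a). \tag{22}$$
Fix $a_0\ge1$. For $a=2^ja_0$, define
$$X_j=\big(x^a,\ \max\{0,\ a\sqrt{\rho_a}-C_0\|x^a\|\}\big)\in\mathbb R^{n+1}.$$
Then $\|X_j\|$ and $\sigma_a$ agree up to constant factors. By (22) and (15b),
$$X_{j+1}=MX_j+o(\|X_j\|),\qquad M=\operatorname{diag}(2^{-\Lambda}P_{S_1},\,0). \tag{23}$$

Apply Lemma 6(i). If $X_j$ vanishes eventually or the eigenvalue is $0$, then $\sigma_a$ decays faster than every power of $a$ along $a=2^ja_0$. The first alternative follows from (4) and the monotonicity of $\rho_k$.

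Otherwise the eigenvalue is $2^{-\ell}$, for a positive eigenvalue $\ell$ of $\Lambda$. Then $\sigma_a=a^{-\ell+o(1)}$, the norm $\|x^a\|$ is comparable to $\sigma_a$, and $x^a$ is within $o(\sigma_a)$ of the $\ell$-eigenspace of $\Lambda$. For $2a\le k\le4a$, (15a) and (22) give
$$k\tilde r^k=-\ell\,(k/a)^{-\ell}x^a+o(\sigma_a).$$
So $k\|P_S\tilde w^k\|=k\|P_S\tilde r^k\|$ is at least a constant times $\sigma_a$. By (4), each of the three errors is at most $C\sigma_a/k$. This proves (i).

For (ii), let $e$ be a unit eigenvector of $\Lambda$ for $\ell_1$. Given a large integer $a_0$, put $h=(\mu^\circ+(I+R)e)/a_0$. Start a run, numbered from $a_0$, at
$$w^{a_0}=\mathbb P(y^\circ+h),\qquad\lambda^{a_0}=a_0(y^\circ+h-w^{a_0})\in N(w^{a_0}).$$
We have $\tilde w^{a_0}=Dh+O(a_0^{-2})$, $H\mu^\circ=\mu^\circ$ and $H(I+R)e=e$. Therefore
$$\lambda^{a_0}=a_0v+\mu^\circ+e+O(1/a_0),\qquad\langle v,\tilde w^{a_0}\rangle=O(a_0^{-2}).$$
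Taking the inner product of the optimality condition of (8a) with $\tilde y^{a_0}$ gives
$$\|\tilde y^{a_0}\|\le\|\tilde w^{a_0}\|+\|P_L(\lambda^{a_0}+c)\|=O(1/a_0).$$
Consequently,
$$x^{a_0}=e+O(1/a_0),\qquad\lambda^{a_0}-a_0v=O(1),\qquad a_0\sqrt{\rho_{a_0}}=O(1). \tag{24}$$
By continuity, (24) holds on a neighborhood of the starting point $w^{a_0}+\lambda^{a_0}$, with constants independent of $a_0$.

For all these runs and all $k\ge a_0$, Lemma 4(i), (4) and (8c) give $\sqrt{\rho_k}+\|\lambda^k/k-v\|\le C/a_0$. Hence (13) holds as $a_0\to\infty$, for any choice of these runs and of indices $a=2^ja_0$. The relative errors in (23) therefore tend to zero with $1/a_0$, uniformly in $j$ and in the run. By (24), the hypothesis on $X_0$ in Lemma 6(ii) holds with a fixed $\eta$. So for $a_0$ large, the eigenvalue is $2^{-\ell_1}$ for all these runs. Renumbering a run from $0$ does not change its exponent. ∎

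We can now state the main result.

**Theorem 5:** Let $\mathcal Y$ be nonempty, closed, convex and semialgebraic. For almost every $(A,b)$ for which (1) is infeasible, exactly one of the following cases occurs. The conclusions hold for every $f$ as in Assumption 1 and every $\beta>0$.

(i) $\operatorname{rank}D\ge m$. Then $T\ne\{0\}$, and every run satisfies $\beta k\,\tilde y^k\to d$ and $\beta k\,\tilde w^k\to d$. The vector $d$ is nonzero unless $\nabla f(y^\circ)\perp T$.

(ii) $\operatorname{rank}D<m$ and $D^2\ne D$. Then $\Lambda\ne0$, and every run satisfies
$$\|\tilde y^k\|+\|\tilde w^k\|\le k^{-1-\ell_1+o(1)},$$
with equality on a nonempty open set of starting points.

(iii) $D^2=D$. Then $\mathbb P$ is affine near $y^\circ$, and in every run $(y^k,w^k)$ converges R-linearly.

The conclusion of case (i) holds for almost every such $(A,b)$ with $\operatorname{rank}D\ge m$ even if $\mathcal Y$ is not semialgebraic.

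*Proof:* Take $(A,b)$ as in Theorem 1. If $D^2=D$, then $T=L\cap F=\{0\}$, and so $\operatorname{rank}D<m$. The three cases are thus exclusive and exhaustive.

In case (i), $\dim T=\operatorname{rank}D-m+1\ge1$. The space $S_0=(L+\operatorname{range}D)^\perp$ has dimension $m-\operatorname{rank}D+\dim T=1$. So Theorem 3 applies. Only Theorem 1(i) has been used here.

In case (ii), $T=\{0\}$, and so $d=0$. Since $D$ has an eigenvalue in $(0,1)$, there is a nonzero $x\in\operatorname{range}R$. If $\Lambda=0$, then $RP_S=0$, so $x=l+u$ with $l\in L$ and $u\in F$. Then $l=x-u\in T=\{0\}$, which contradicts $x\perp F$. Hence $\Lambda\ne0$, and Theorem 4 applies.

In case (iii), $w^k+\lambda^k/k\to y^\circ$ by Theorem 2. For large $k$ we therefore have $\tilde w^k=D(\tilde w^k+\lambda^k/k)$. As $D$ is a projector, $\tilde w^k\in\operatorname{range}D$ and $D\lambda^k=0$. Thus $\langle\lambda^k,\tilde w^k\rangle=0$, and (11) gives $V_k\le C\rho_k$. By Lemma 4(iii), $V_k$ then decreases geometrically and $\rho_k\le4V_k$. The claim follows from (4). ∎

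None of $y^\circ$, $D$, $T$ and $\Lambda$ depends on $f$ or $\beta$. So in case (i), the objective $f(y)+q^Ty$ has $d\ne0$ for all $q$ outside a proper affine subspace. In case (ii), neither the objective nor the step size affects the worst exponent.

## VI. STEP SIZE, TERMINATION AND EXAMPLES

### A. Choice of the Step Size

When Theorem 3 applies with $d\ne0$, the error is asymptotically $\|d\|/(\beta k)$. Every constant step size is then eventually outperformed by any larger one, and none gives a linear rate. Increasing step sizes do give a linear rate. For $f=0$, the iteration below is the relaxation of the Douglas–Rachford method studied in [19].

**Theorem 6:** Suppose Assumptions 1–2 hold, and let $\gamma>1$ and $\beta_0>0$. Use the step size $\beta_k=\beta_0\gamma^k$ in (8a), and rescale the multiplier accordingly by replacing (8c) with $\gamma\lambda^{k+1}=\lambda^k+y^k-w^{k+1}$. Then $(y^k,w^k)$ converges R-linearly to $(y^\circ,w^\circ)$.

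*Proof:* Put $u^k=\lambda^k-v/(\gamma-1)$. Then
$$\tilde w^k+u^k+\tilde r^k=\tilde w^{k+1}+\gamma u^{k+1},\qquad\langle\tilde w^k,u^k\rangle\ge-\frac{\langle v,\tilde w^k\rangle}{\gamma-1}\ge0 .$$
Apply (10) to $(\tilde w^k,u^k,\tilde r^k)$. Its last inner product is $\langle\tilde y^k,\nabla f(y^k)\rangle/\beta_k\ge-\|c\|\,\|\tilde y^k\|/\beta_k$. By (4) and Young's inequality, there is $\alpha>0$ with
$$\|\tilde w^{k+1}+\gamma u^{k+1}\|^2\le\|\tilde w^k+u^k\|^2-\alpha\rho_k+C\beta_k^{-2}.$$
Let $U_k=\|\tilde w^k+u^k\|^2+(\gamma^2-1)\|u^k\|^2$. The left side is at least $U_{k+1}$, so
$$U_{k+1}\le U_k-(\gamma^2-1)\|u^k\|^2-\alpha\rho_k+C\beta_k^{-2}.$$
Since $U_k\le C(\|u^k\|^2+\rho_k)$, both $U_k$ and $\rho_k$ decay geometrically. The claim follows from (4). ∎

Theorem 6 says nothing about feasible problems. The increase is meant to begin after infeasibility has been detected.

### B. Termination Condition

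The infeasibility test of [1] monitors the angle $\theta_k$ between $\lambda^k$ and $\lambda^k-\lambda^{k-1}$. Under Assumptions 1–2, Theorem 2 gives $1-\cos\theta_k=O(\log k/k^2)$. Under the hypotheses of Theorem 3 with $d\ne0$, the certificate $\lambda^{k+1}-\lambda^k$ converges strictly faster than the primal iterates. Their leading error can be removed by extrapolation, since $2y^{2k}-y^k=y^\circ+o(1/k)$.

### C. Examples

*A ball.* Let $\mathcal Y$ be a ball of radius $\varrho$. Assumptions 2–3 hold for every infeasible instance, with
$$F=\{0\},\qquad R=\frac\varrho{\|v\|}P_{v^\perp},\qquad d=-\frac\varrho{\|v\|}P_L\nabla f(y^\circ).$$
The error is of exact order $1/k$ whenever $P_L\nabla f(y^\circ)\ne0$, even for a strongly convex quadratic $f$. If $f=0$ and $m\ge2$, the slowest runs have error $k^{-1-\varrho/\|v\|+o(1)}$. Every real exponent larger than one therefore occurs.

*Bounded thrust.* Let $y$ be an input sequence whose blocks must have norm at most $\varrho$, and let $Ay=b$ prescribe a terminal state that cannot be reached. Suppose that no block $v_i$ of the gap vector vanishes. Then $F=\{0\}$, and $\mathbb P$ is smooth with constant rank near $y^\circ$. So (3) holds, as in the proof of Theorem 1. Theorem 3 applies, and $d$ solves
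$$\min_x\ \sum_i\frac{\|v_i\|}{2\varrho}\|x_i\|^2+\langle\nabla f(y^\circ),x\rangle\quad\text{s.t.}\quad Ax=0,\quad\langle v_i,x_i\rangle=0\ \text{ for all }i .$$

*Semidefinite programs.* Let $\mathcal Y$ be the cone of positive semidefinite $s\times s$ matrices. Suppose $y^\circ$ has $p$ positive eigenvalues $\alpha_i$ and $s-p\ge1$ negative eigenvalues $-\gamma_j$. In its eigenbasis, $D$ multiplies the entries of the positive block by $1$, the mixed entries by $\alpha_i/(\alpha_i+\gamma_j)$, and the entries of the negative block by $0$. Hence
$$\operatorname{rank}D=\tfrac12p(p+1)+p(s-p),$$
and the positive eigenvalues of $R$ are the ratios $\alpha_i/\gamma_j$. Case (iii) of Theorem 5 occurs only for $p=0$. Thus, for almost every infeasible semidefinite program with $w^\circ\ne0$ and every constant step size, there is a nonempty open set of starting points from which ADMM does not converge linearly.

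## VII. CONCLUSION

For semialgebraic convex constraints and almost all infeasible data, the Jacobian of the projection at the limit decides among three rates of ADMM: $1/k$ with an explicit constant, a faster power law set by curvature and the gap, and linear convergence. For arbitrary closed convex sets and almost all infeasible data, the error is $O(\sqrt{\log k}/k)$, and the $1/k$ law holds when $\operatorname{rank}D\ge m$. On all these instances, geometrically increasing step sizes restore a linear rate.

Two questions are left open. We do not know whether the logarithm in Theorem 2 is necessary. We also do not treat curved constraints with several nearest pairs. Such instances have measure zero, but they arise in structured problems such as model predictive control.
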